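# Sparse Personalized Federated Learning from a Cold Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client with too few samples to learn its sparse model alone can learn it exactly if the server supplies a good regularizer, such as a weighted $\ell_1$-norm minus a correlation term. Existing guarantees of this kind take the regularizer as given, whereas a federation has to learn it from clients that cannot yet solve their own problems. For linear models with Gaussian covariates, we prove that this can be done at the sample threshold of the regularizer itself. For any finite dictionary of Lipschitz convex penalties, one held-out sample per client suffices to compete with the best nonnegative combination. For weighted $\ell_1$-norms with correlation, suppose that unknown weights have threshold $m^\star$ and single out $K$ of the $d$ coordinates. With $(1+O(\epsilon))m^\star$ samples per client, our algorithm `FedCold` exactly recovers, in expectation, all but $O\big(\epsilon^{-3}(1+\frac K{m^\star}\log\frac d{\epsilon m^\star})\big)$ clients and an exponentially small fraction of the rest. Nothing is assumed about the magnitudes of the coefficients. Under noise, the same algorithm needs a number of clients that is optimal up to a constant factor.

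## 1 Introduction

Personalized federated learning (FL) fits one model per client and uses the federation to make up for each client's shortage of data [1, 2]. For sparse models, Liu et al. [1] proposed `FedMac`, in which a client adds $\|\theta\|_1-\zeta\langle\theta,w\rangle$ to its loss, where $w$ is the global model. The correlation term moves the subdifferential towards the origin, and their analysis of a linear model shows that this lowers the client's sample complexity. The saving can be large. The $\ell_1$-norm needs about $2k\log(d/k)$ Gaussian samples to recover a $k$-sparse vector when $k\ll d$ [3], while a well-chosen constraint can need as few as $k$.

That analysis holds $w$ fixed and assumes that training has already aligned it with the signs of the client's model. The assumption is circular in the regime where the saving matters. If every client is below its own threshold, the local solutions are wrong, and the server has only wrong solutions from which to build the constraint. Averaging them is no remedy in general, because signs may cancel across clients and large coefficients hide small ones. This leaves the following question.

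> If some constraint would let the clients recover their models from $m$ samples each, can the federation find one when no client has much more than $m$ samples?

### 1.1 Main Contributions

We show that it can. The starting point is that a wrong local solution, its dual variable and one held-out residual together give a random direction whose mean points towards every good constraint. The client does not need to know its own model to compute this direction.

First, we obtain a mistake bound for an arbitrary dictionary of convex penalties (Theorem 1). It holds from any initialization and for any training design, although choosing regularization weights is a nonconvex bilevel problem.

Second, we treat weighted $\ell_1$-norms with a correlation term (Theorem 2, the main result). Each client needs only $1+O(\epsilon)$ times the threshold of the best weights. For fixed $\epsilon$, the clients that fail hold $O(m+K\log(d/m))$ samples *in total*, apart from an exponentially small failure rate. This is the order of the cost of one $K$-sparse regression, even though the clients need have no coefficient values in common. When $m$ is proportional to $d$, the main term is a constant number of clients.

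Finally, we bound the error of the same algorithm under unknown, client-specific noise (Theorem 3), and prove that its number of clients cannot be improved by more than a constant factor (Theorem 4).

### 1.2 Organization and Main Notations

Section 2 discusses related work and Section 3 explains the main idea. Section 4 gives the problem and the algorithm. Section 5 states the results, Section 6 gives examples, and Section 7 concludes. Proofs are in the Appendix.

| Definition | Notation |
|---|---|
| Number of clients, dimension | $N$, $d$ |
| True model and noise level of client $i$ | $\theta_i^\star$, $\sigma_i$ |
| Training and held-out samples per client | $m$, $R$ |
| Constraint with weights $w$ | $f_w$ |
| Gaussian squared distance of a set $A$ | $\eta^2(A)=\mathbb E\operatorname{dist}^2(g,A)$ |
| Gaussian tail functions | $Q(t)=\mathbb P(g>t)$, $\ \chi(t)=\mathbb E(g-t)_+^2$ |
| Mean absolute value of a standard Gaussian | $\mu=\sqrt{2/\pi}$ |

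Here $g$ is a standard Gaussian scalar or vector. The letters $C,C_1,c_0,c_1$ denote positive absolute constants, and $C$ may change from line to line.

## 2 Background and Related Work

### 2.1 Recovery with a Given Constraint

The quantity $\eta^2(\partial f(\theta^\star))$, minimized over the scale of $f$, is the standard formula for the phase transition of a convex penalty $f$. For the $\ell_1$-norm and other common norms it is exact to leading order [3]. The correlation term was introduced by Zhang, Cui and Liu [4], following work on recovery with a similar reference signal [5]. The best weighted $\ell_1$-norm for known support probabilities was studied in [6, 7, 8]. These works supply our benchmark. All of them take the prior information as an input.

### 2.2 Multi-task Sparse Learning

Group penalties exploit a common support [9, 10], and the dirty model [11] allows partial overlap. The sharp gain in [11] is for two tasks with balanced magnitudes. Common supports can be found from very few samples per task under distributional assumptions on the coefficients [12, 13]. Heterogeneous supports are treated by a mixed-integer estimator with a minimum signal condition in [14], and [15] gives minimax rates when most coefficient values are shared. To our knowledge, no earlier method provably attains the threshold of the best weights, with its constant, for unknown heterogeneous supports and arbitrary magnitudes.

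### 2.3 Learning the Regularizer

Meta-learning of quadratic regularizers gives excess risk bounds [16], but not exact recovery. Our Rule A below is a nonsmooth form of the $T_1$–$T_2$ heuristic of Luketina et al. [17], who note that they cannot guarantee its convergence. Its analysis follows the perceptron argument, as do structured prediction [18] and online inverse optimization [19]. Those methods observe the correct solution, which no participant here knows. The benefit of dropping a Jacobian is familiar from the GLM-tron [20].

We also use the one-bit identity of Plan and Vershynin [21] and the certification of a solution by one extra sample [22]. Rule B uses a second-order correction in the style of [23] and a sum of two regularizers, a device used for bandits in [24]. The new steps are Lemma 1, the clipped splitting of the dual variable, and the entropy of the tail function.

## 3 Towards Personalization from a Cold Start

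Consider one client with convex training loss $\ell$ and true model $\theta^\star$. It minimizes $\ell+f$ and obtains a wrong answer $\hat\theta$, together with a dual vector $u\in\partial f(\hat\theta)$ such that $-u\in\partial\ell(\hat\theta)$.

Let $f^\star$ be a constraint that would have worked, and take any $u^\star\in\partial f^\star(\hat\theta)$. Then $u^\star-u$ is a subgradient of $\ell+f^\star$ at $\hat\theta$, so
$$\langle u-u^\star,\ \theta^\star-\hat\theta\rangle\ \ge\ (\ell+f^\star)(\hat\theta)-(\ell+f^\star)(\theta^\star)\ >\ 0. \tag{1}$$

Both subgradients in (1) are taken at $\hat\theta$, which the client knows. The unknown $\theta^\star$ enters the left side only linearly, through a correlation. For a fresh noiseless Gaussian sample $(x,y)$, the vector
$$v=\operatorname{sign}\big(y-\langle x,\hat\theta\rangle\big)\,x \tag{2}$$
has mean $\mu(\theta^\star-\hat\theta)/\|\theta^\star-\hat\theta\|_2$. One sample therefore estimates the normalized left side of (1) without bias, for all candidates $f^\star$ at once. A tiny error gives as much information as a large one, which is why the magnitudes of the coefficients play no role.

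## 4 FedCold

### 4.1 `FedCold`: Problem Formulation

The models $\theta_1^\star,\dots,\theta_N^\star\in\mathbb R^d$ are arbitrary fixed vectors. Client $i$ has a proper convex training loss $\ell_i$, finite at $\theta_i^\star$. Given nonnegative weights $w$, it solves
$$\min_{\theta\in\mathbb R^d}\ \ell_i(\theta)+f_w(\theta),\qquad f_w=\sum_{j=1}^Jw_j\phi_j, \tag{3}$$
where $\phi_1,\dots,\phi_J$ are known convex 1-Lipschitz functions.

We suppose that (3) has a minimizer, and that a measurable choice of minimizer and dual variables is computed exactly. For the loss in Assumption 2, a minimizer exists if the $\phi_j$ are all seminorms, or all nonnegative and polyhedral.

**Assumption 1** (Held-out samples). Client $i$ has $R$ samples $(x,y)$ with $x\sim N(0,I_d)$ and $y=\langle x,\theta_i^\star\rangle+\sigma_i\xi$, where $\xi\sim N(0,1)$. All covariates and noise variables are independent of each other and of the training losses.

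**Assumption 2** (Training samples). Client $i$ has $m$ further independent samples of the same kind, written $y_i=X_i\theta_i^\star+\sigma_i\xi_i$. It uses the square-root loss $\ell_i(\theta)=\|y_i-X_i\theta\|_2$ of [25].

**Assumption 3** (A good constraint exists). There are weights $w^\star\ge0$ such that $\eta^2(\partial f_{w^\star}(\theta_i^\star))\le m^\star\le m$ for every $i$.

The algorithm is given neither $w^\star$ nor the noise levels.

### 4.2 `FedCold`: Algorithm

**Algorithm 1** (`FedCold`)

*Server executes:* For $i=1,\dots,N$, send the current state to client $i$. If the client returns a new state, keep that one.

*ClientUpdate:* For each of the $R$ held-out samples $(x,y)$ in turn:

1. Solve (3) with the current weights, obtaining $\hat\theta$ and $u\in\partial f_w(\hat\theta)$ with $-u\in\partial\ell_i(\hat\theta)$.
2. If $y=\langle x,\hat\theta\rangle$, output $\hat\theta$ and leave the loop.
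3. Otherwise form $v$ by (2) and update the state by Rule A or Rule B.

If the samples run out, output one of the $R$ solutions uniformly at random. Upload the state if it has changed.

Without noise, call a step with $\hat\theta\ne\theta_i^\star$ a *mistake*. Almost surely, step 2 accepts if and only if the step is not a mistake. Let $M_i$ be the number of mistakes of client $i$, and let $M=\sum_iM_i$. A client *fails* if $M_i=R$. Every other client outputs its exact model and knows that it has. At most $M/R$ clients fail, and at most $M$ clients upload anything.

**Rule A (any dictionary).** The state is $w$, started at any $w^0\ge0$. Write $u=\sum_jw_js_j$ with $s_j\in\partial\phi_j(\hat\theta)$. With step size $\alpha>0$, set
$$w_j\leftarrow\big(w_j-\alpha\langle s_j,v\rangle\big)_+ .$$

**Rule B (weighted $\ell_1$-norm with correlation).** Let $j$ range over the signed indices $\pm1,\dots,\pm d$. For vectors in $\mathbb R^d$ use the convention $\theta_{-j}=-\theta_j$. The $2d$ weights are free nonnegative numbers, and
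$$f_w(\theta)=\sum_jw_j(\theta_j)_+=\sum_{j=1}^d\frac{w_j+w_{-j}}2|\theta_j|-\sum_{j=1}^d\frac{w_{-j}-w_j}2\,\theta_j .$$
This family contains every weighted $\ell_1$-norm and every `FedMac` constraint that is bounded below. We have $u\in\partial f_w(\theta)$ if and only if $u_j\le w_j$ for all signed $j$, with equality when $\theta_j>0$. Hence
$$\eta^2(\partial f_w(\theta))=\sum_{j:\,\theta_j>0}(1+w_j^2)+\sum_{j:\,\theta_j=0}\chi(w_j), \tag{4}$$
so Assumption 3 concerns only the clients' sign patterns.

For Rule B we always take $\log d\le m\le d$ and $\epsilon\in(0,1/2]$. Put $\delta=\epsilon/6$ and $\alpha=c_0\epsilon/\sqrt m$, with $c_0$ fixed after Lemma 4. Let $\Lambda$ be the least multiple of $\delta$ that is at least $\sqrt{2\log(d/(\delta m))}$, and let $\mathcal C=\{0,\delta,\dots,\Lambda\}$.

The prior $\rho^0$ on $\mathcal C$ gives mass $1-m/(4d)$ to $\Lambda$ and spreads the rest evenly over the other points. For a distribution $\rho$ on $\mathcal C$ with tail function $T_\rho(s)=\rho\{c>s\}$, define
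$$\Omega(\rho)=\mathrm{KL}(\rho\,\|\,\rho^0)+\int_0^\Lambda\big(T_\rho\log T_\rho-T_\rho+1\big)\,ds\ \ge0 .$$
For $z\in\mathbb R^{\mathcal C}$, put
$$\Phi(z)=\max_\rho\ \{\mathbb E_{c\sim\rho}\,z(c)-\Omega(\rho)\}. \tag{5}$$

The state consists of scores $z_j\in\mathbb R^{\mathcal C}$, initially zero. Let $\rho_j$ be the maximizer in (5) for $z_j$. It is unique and has full support, because of the KL term. The weights are $w_j=\mathbb E_{\rho_j}c$. The first constraint is thus a multiple of the $\ell_1$-norm.

To update, let $t_j\in[0,\Lambda]$ be the unique solution of $\mathbb E_{\rho_j}\min(c,t_j)=(u_j)_+$. It exists because $u_j\le w_j$. Set $\kappa_j(c)=(u_j)_+-\min(c,t_j)$ and
$$z_j(c)\leftarrow z_j(c)+\alpha\,\kappa_j(c)\,v_j-2\alpha^2\big[(u_j-c)_++(u_j-c)_+^2\big]. \tag{6}$$

Each step costs one second-order cone program and $2d$ convex programs in $|\mathcal C|$ variables.

**Remark 1.** Rule A pays for the noise in all $J$ directions at every step. In Rule B, clipping makes $\kappa_j(c)$ positive only when $u_j>c$, which is rare when $c$ is a good weight. The second term of $\Omega$ allows the negative part of $\kappa_j$ to be charged to the positive part. Together they reduce the variance per step from order $d$ to order $m$.

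## 5 Theoretical Analysis

### 5.1 Convergence Analysis

Let $\Delta_i(\theta)^2=\|\theta-\theta_i^\star\|_2^2+\sigma_i^2$ be the prediction risk. For a finite convex function $f$, and when $\Delta_i(\theta)>0$, define
$$\operatorname{gap}_i(\theta;f)=\frac{(\ell_i+f)(\theta)-(\ell_i+f)(\theta_i^\star)}{\Delta_i(\theta)},\qquad \mathcal E_i(\theta)=\frac{\|\theta-\theta_i^\star\|_2^2}{\Delta_i(\theta)^2}.$$
Thus $\mathcal E_i$ is the fraction of the risk that is excess risk.

**Lemma 1** (Information in one residual). *Let Assumption 1 hold. Fix $\hat\theta$ with $\Delta_i(\hat\theta)>0$ and $u$ with $-u\in\partial\ell_i(\hat\theta)$, and form $v$ from a fresh sample. For every finite convex $f$ and every $u'\in\partial f(\hat\theta)$,*
$$\mathbb E\langle u-u',v\rangle\ge\mu\operatorname{gap}_i(\hat\theta;f).$$
*Moreover, $\mathbb E\langle s,v\rangle^2=\|s\|_2^2$ for all $s\in\mathbb R^d$. Each coordinate satisfies $|\mathbb Ev_j|\le\mu$ and $\mathbb Ee^{t(v_j-\mathbb Ev_j)}\le e^{t^2/2}$ for all real $t$.*

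**Lemma 2** (Margin of a good constraint). *Let Assumption 2 hold, and let $f$ be finite and convex with $\eta^2(\partial f(\theta_i^\star))\le\bar m$. There is a 1-Lipschitz function $\Gamma_i$ of $(X_i,\xi_i)$ with $\mathbb E\Gamma_i\ge\sqrt m-2$ such that, for all $\theta$ with $\Delta_i(\theta)>0$,*
$$\operatorname{gap}_i(\theta;f)\ge\Gamma_i-\|\xi_i\|_2\sqrt{1-\mathcal E_i(\theta)}-\sqrt{\bar m\,\mathcal E_i(\theta)} .$$
*In particular, the gap is at least $\Gamma_i-\sqrt{\bar m}$ when $\sigma_i=0$.*

Lemma 2 is a variant of a known bound for the square-root Lasso [26].

**Theorem 1** (Any convex dictionary). *Let Assumption 1 hold with all $\sigma_i=0$. Fix $\gamma>0$ and use Rule A with $\alpha=\mu\gamma/J$.*

*(a) For any fixed $w^\star\ge0$, put $\gamma_i=\inf_{\theta\ne\theta_i^\star}\operatorname{gap}_i(\theta;f_{w^\star})$. Then*
$$\mathbb EM\le\frac{\pi J\|w^0-w^\star\|_2^2}{2\gamma^2}+\frac{2R}\gamma\sum_{i=1}^N\mathbb E(\gamma-\gamma_i)_+ .$$

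*(b) If Assumptions 2 and 3 also hold and $\sqrt m\ge\sqrt{m^\star}+2+\gamma+t$ with $t\ge0$, the last term is at most $3RNe^{-t^2/2}/\gamma$.*

**Remark 2.** Part (a) allows any training design. It also allows clients for which $w^\star$ does not work, since they enter only through the sum. In part (b), take $R=\gamma=1$ and $t=\sqrt{2\log N}$. Then $m^\star+O(\sqrt{m^\star\log N}+\log N)$ samples per client suffice, and the expected number of failures is at most $\frac\pi2J\|w^0-w^\star\|_2^2+3$.

### 5.2 Theoretical Performance Superiority

Throughout this subsection we use Rule B and let Assumptions 1–3 hold. Define
$$K=\#\{j:w_j^\star<\Lambda\},\qquad D=m+2K\Lambda^2\le m+CK\log\frac d{\epsilon m}.$$
Thus $K$ counts the signed coordinates that $w^\star$ favours, and $D$ bounds the description length of its rounded weights. The algorithm knows neither number.

**Lemma 3** (Weights on the grid). *There is $\bar w\in\mathcal C^{2d}$, with at most $K$ entries below $\Lambda$, such that $\sum_jQ(\bar w_j)\le3m$ and*
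$$\eta^2(\partial f_{\bar w}(\theta_i^\star))\le\bar m:=m^\star+\epsilon m/2\quad\text{for all }i.$$

**Lemma 4** (Bounded variance). *Define*
$$U_i=\sup_{\|\lambda\|_2\le1}\ \sum_j\Big[\big((X_i^T\lambda)_j-\bar w_j\big)_++\big((X_i^T\lambda)_j-\bar w_j\big)_+^2\Big].$$
*There is $C_1\ge1$ such that $\mathbb P\{U_i>C_1m(1+t/m)^2\}\le2e^{-t}$ for all $t\ge0$. Consequently $\mathbb EU_i\le9C_1m$.*

We fix $c_0=1/(400C_1)$.

**Lemma 5** (One-step update). *There is a function $\Psi\ge0$ of the state, initially at most $D$, with the following property. Condition on all training data and on the held-out samples used so far. At a step of client $i$ with $\Delta_i(\hat\theta)>0$, the expected change of $\Psi$ is at most*
$$-\alpha\mu\operatorname{gap}_i(\hat\theta;f_{\bar w})+2\alpha^2U_i .$$

**Remark 3.** Lemmas 2 and 4 are uniform over primal and dual solutions. A client may therefore reuse its training set at every step, even though the weights come to depend on it.

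**Theorem 2** (Exact personalization at the oracle threshold). *Suppose that all $\sigma_i=0$ and $m^\star\le(1-\epsilon)m$. Then*
$$\mathbb E\,\#\{\text{clients that fail}\}\ \le\ \frac{\mathbb EM}R\ \le\ \frac{CD}{\epsilon^2R}+CNe^{-c_1\epsilon^2m}.$$
*For $R=\lceil\epsilon m\rceil$, the first term on the right is at most*
$$\frac C{\epsilon^3}\Big(1+\frac Km\log\frac d{\epsilon m}\Big).$$

**Remark 4.** The second term accounts for atypical training sets, which can also defeat the oracle weights. Apart from this term, neither the number of failures nor the number of uploads grows with $N$.

**Theorem 3** (Unknown noise). *Suppose that all $\sigma_i>0$, and let $\hat\theta_i$ be the output of client $i$. Then*
$$\frac1N\sum_{i=1}^N\mathbb E\,\mathcal E_i(\hat\theta_i)\le\frac{4m^\star}m+3\epsilon+\frac{12}{\sqrt m}+\frac{CD}{\epsilon NR}.$$

The last result applies to every method, including one that pools the data and has unlimited computation.

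**Theorem 4** (Lower bound on the number of clients). *Let each client have $n$ Gaussian samples with $\sigma_i=1$. Let $K_0\le d$ be a multiple of $k$, and suppose that*
$$1\le N\le\frac{K_0}k\Big\lfloor\frac k{5n}\log\frac d{4k}\Big\rfloor .$$
*For any estimators $\hat\theta_1,\dots,\hat\theta_N$, there are $k$-sparse models, all supported in one set of $K_0$ coordinates, for which $\frac1N\sum_i\mathbb E\,\mathcal E_i(\hat\theta_i)\ge1/10$.*

**Remark 5.** For the models in Theorem 4 we may take $m^\star\le3k\log(eK_0/k)$ and $K\le2K_0$ (see Section 6). Take $\epsilon=0.01$, and let $m=R$ be at least a large constant times $k\log(eK_0/k)$. Theorem 3 then gives average error below $1/10$ once
$$N\ge C\,\frac{K_0}m\log\frac dk .$$
Theorem 4 shows that this order is necessary whenever $10m\le k\log(d/4k)$, that is, whenever clients are well short of the data they would need alone.

**Remark 6.** Without noise, exhaustive search recovers a $k$-sparse model from $k+1$ samples, so the obstacle is computational. The proof of Theorem 4 gives a reduction instead. Take one regression problem whose coefficients come from a samplable distribution, split its data among a random group of clients, and simulate the other groups. When $n=o(k\log(d/k))$, an efficient protocol with $o(K_0\log(d/k)/n)$ failures would solve that problem from $o(k\log(d/k))$ samples. We know of no efficient algorithm that does so for general real coefficients; see [27] for evidence of hardness. The optimality of the count in Theorem 2 is conditional in this sense.

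## 6 Examples

In the first three examples $\epsilon$ is fixed, $m=\lceil m^\star/(1-\epsilon)\rceil$ lies in $[\log d,d]$, and $R=\lceil\epsilon m\rceil$. We omit the exponentially small term of Theorem 2.

**Common support.** Suppose that all models are supported on an unknown set of size $k$, with arbitrary signs and magnitudes. Put weight zero on this set and very large weights elsewhere. By (4), we may take $m^\star=k+1$ and $K=2k$. Thus $(1+O(\epsilon))k+O(1)$ samples per client suffice, and $O(\log(ed/k))$ clients fail. No method can use fewer than $k$ samples per client.

**Common pool.** Suppose that each client uses its own $k$ coordinates from an unknown pool of size $K_0$. Put weight $\sqrt{2\log(K_0/k)}$ on the pool and very large weights elsewhere. Since $\chi(t)\le\frac12e^{-t^2/2}$, we may take $m^\star=2k\log(K_0/k)+2k+1$ and $K\le2K_0$. The ambient dimension drops out of the threshold.

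**Proportional regime.** Suppose that $m^\star$ is proportional to $d$. The good weights may have any profile, such as those derived from support probabilities in [6, 7, 8], and the clients' supports may cover all coordinates. Since $K\le2d$ and $\Lambda=O(1)$, only $O(1)$ clients fail.

**Nonseparable structure.** Apply Theorem 1 to all pair differences $|\theta_j-\theta_l|/\sqrt2$ and a polynomial list of group norms. The federation then competes with the best weighted graph and group structure from this dictionary. For polynomially bounded weights, polynomially many clients fail.

## 7 Conclusions

The saving from a good personalization constraint does not require a client that can succeed alone, or a server that already knows the population. Wrong local solutions carry enough information to reach the threshold of the best constraint in a dictionary. For weighted $\ell_1$-norms with correlation, the total cost is of the order of the description length of the weights.

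The results concern linear models with isotropic Gaussian held-out covariates, exact local solvers and sequential visits to the clients. They apply to the updates given here, and make no claim about the averaging step of `FedMac`. We have not optimized the dependence on $\epsilon$, and we report no experiments. Unknown client-specific covariances remain open.

## References

[1] X. Liu, Y. Li, Q. Wang, X. Zhang, Y. Shao, Y. Geng. Sparse personalized federated learning. arXiv:2107.05330.

[2] C. T. Dinh, N. H. Tran, T. D. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.

[3] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[4] X. Zhang, W. Cui, Y. Liu. Recovery of structured signals with prior information via maximizing correlation. *IEEE Trans. Signal Process.*, 2018.

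[5] J. Mota, N. Deligiannis, M. Rodrigues. Compressed sensing with prior information: strategies, geometry, and bounds. *IEEE Trans. Inf. Theory*, 2017.

[6] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, B. Hassibi. Analyzing weighted $\ell_1$ minimization for sparse recovery with nonuniform sparse models. *IEEE Trans. Signal Process.*, 2011.

[7] S. Misra, P. Parrilo. Weighted $\ell_1$-minimization for generalized non-uniform sparse model. *IEEE Trans. Inf. Theory*, 2015.

[8] M. Díaz, M. Junca, F. Rincón, M. Velasco. Compressed sensing of data with a known distribution. arXiv:1603.05533.

[9] K. Lounici, M. Pontil, A. Tsybakov, S. van de Geer. Taking advantage of sparsity in multi-task learning. arXiv:0903.1468.

[10] G. Obozinski, M. Wainwright, M. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, 2011.

[11] A. Jalali, P. Ravikumar, S. Sanghavi. A dirty model for multiple sparse regression. arXiv:1106.5826.

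[12] Z. Wang, J. Honorio. The sample complexity of meta sparse regression. arXiv:2002.09587.

[13] L. Ramesh, C. Murthy, H. Tyagi. Multiple support recovery using very few measurements per sample. arXiv:2105.09855.

[14] K. Behdin, G. Loewinger, K. Kishida, G. Parmigiani, R. Mazumder. Multi-task learning for sparsity pattern heterogeneity. arXiv:2212.08697.

[15] X. Li, Z. Li. Multitask regression with pairwise fusion. arXiv:2609.27280.

[16] G. Denevi, C. Ciliberto, R. Grazzi, M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. ICML, 2019.

[17] J. Luketina, M. Berglund, K. Greff, T. Raiko. Scalable gradient-based tuning of continuous regularization hyperparameters. ICML, 2016.

[18] M. Collins. Discriminative training methods for hidden Markov models. EMNLP, 2002.

[19] A. Bärmann, S. Pokutta, O. Schneider. Emulating the expert: inverse optimization through online learning. ICML, 2017.

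[20] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.

[21] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression. *IEEE Trans. Inf. Theory*, 2013.

[22] D. Malioutov, S. Sanghavi, A. Willsky. Sequential compressed sensing. *IEEE J. Sel. Top. Signal Process.*, 2010.

[23] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 2007.

[24] S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.

[25] A. Belloni, V. Chernozhukov, L. Wang. Square-root lasso. *Biometrika*, 2011.

[26] C. Thrampoulidis, S. Oymak, B. Hassibi. Simple error bounds for regularized noisy linear inverse problems. ISIT, 2014.

[27] D. Gamarnik, I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.*, 2022.

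[28] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[29] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

[30] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Probability and Analysis*, 1986.

## Appendix

We use Gaussian concentration in the following form. If $F$ is 1-Lipschitz, then $\mathbb Ee^{t(F(g)-\mathbb EF(g))}\le e^{t^2/2}$ for all real $t$. Hence $\operatorname{Var}F(g)\le1$, and each tail at distance $t\ge0$ from the mean has probability at most $e^{-t^2/2}$.

### A.1 Proof of Theorem 1

Condition on all training losses and on the held-out samples used so far. This determines whether the current step is a mistake. If it is not, $w$ is unchanged.

At a mistake of client $i$, put $G_j=\langle s_j,v\rangle$ and $u^\star=\sum_jw_j^\star s_j$. Since $w^\star\ge0$, we have $u^\star\in\partial f_{w^\star}(\hat\theta)$. Lemma 1 gives
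$$\mathbb E\langle w-w^\star,G\rangle=\mathbb E\langle u-u^\star,v\rangle\ge\mu\gamma_i,\qquad\mathbb E\|G\|_2^2\le J.$$
Taking positive parts does not increase the distance to $w^\star$. The expected change of $\|w-w^\star\|_2^2$ is therefore at most
$$-2\alpha\mu\gamma_i+\alpha^2J\le-\alpha\mu\gamma+2\alpha\mu(\gamma-\gamma_i)_+ .$$
Summing over all steps and using $M_i\le R$,
$$\alpha\mu\gamma\,\mathbb EM\le\|w^0-w^\star\|_2^2+2\alpha\mu R\sum_i\mathbb E(\gamma-\gamma_i)_+ .$$
Since $\alpha\mu\gamma=2\gamma^2/(\pi J)$, this proves (a).

For (b), Lemma 2 gives $\gamma-\gamma_i\le\mathbb E\Gamma_i-\Gamma_i-t$. Hence
$$\mathbb E(\gamma-\gamma_i)_+\le\int_t^\infty e^{-s^2/2}ds\le\sqrt{\pi/2}\,e^{-t^2/2},$$
and $2\sqrt{\pi/2}<3$. ∎

### A.2 Proof of Theorem 2

If $\epsilon^2m<1$, the claim follows from $M\le NR$. Assume $\epsilon^2m\ge1$.

Since $\bar m\le(1-\epsilon/2)m$, we have $\sqrt m-\sqrt{\bar m}\ge\epsilon\sqrt m/4$. Apply Lemma 2 to $f_{\bar w}$ and put
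$$A_i=\frac{\sqrt m-\Gamma_i}{\epsilon\sqrt m},\qquad B_i=\frac{2c_0U_i}m,\qquad Y_i=\frac\mu4-\mu A_i-B_i .$$
These variables depend only on $(X_i,\xi_i)$, on which we condition. By Lemmas 2 and 5, each mistake of client $i$ changes $\Psi$ by at most $-c_0\epsilon^2Y_i$ in conditional expectation. Other steps leave $\Psi$ unchanged. Since $\Psi\ge0$,
$$c_0\epsilon^2\sum_i\mathbb E[M_iY_i]\le D.$$
Now $M_iY_i\ge M_i/10-R(1/10-Y_i)_+$, so
$$\mathbb EM\le\frac{10D}{c_0\epsilon^2}+10R\sum_i\mathbb E(1/10-Y_i)_+ .$$

Because $0.79<\mu<0.8$,
$$(1/10-Y_i)_+\le(A_i-0.05)_++(B_i-0.02)_+ .$$
Lemmas 2 and 4 give, for $t\ge0$,
$$\mathbb P\Big\{A_i>\frac{2+t}{\epsilon\sqrt m}\Big\}\le e^{-t^2/2},\qquad\mathbb P\Big\{B_i>\frac{(1+t/m)^2}{200}\Big\}\le2e^{-t}.$$
The levels $0.05$ and $0.02$ correspond to $t=\epsilon\sqrt m/20-2$ and $t=m$. Integrating the two tails from these levels yields $\mathbb E(1/10-Y_i)_+\le Ce^{-c_1\epsilon^2m}$. Dividing by $R$ completes the proof. ∎

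### A.3 Proof of Theorem 3

Almost surely every client performs $R$ updates. Apply Lemma 2 to $f_{\bar w}$ and put
$$Z_i=\sqrt m-\Gamma_i+(\|\xi_i\|_2-\sqrt m)_+ .$$
Then $\mathbb EZ_i\le3$. For $\mathcal E\in[0,1]$ we have $1-\sqrt{1-\mathcal E}\ge\mathcal E/2$ and $\sqrt{\bar m\mathcal E}\le\sqrt m\,\mathcal E/4+\bar m/\sqrt m$. Hence, for all $\theta$,
$$\operatorname{gap}_i(\theta;f_{\bar w})\ge\frac{\sqrt m}4\,\mathcal E_i(\theta)-\frac{\bar m}{\sqrt m}-Z_i .$$

Sum Lemma 5 over the $NR$ steps. The average expected gap is at most
$$\frac D{\alpha\mu NR}+\frac{18\alpha C_1m}\mu\le\sqrt m\Big(\frac D{c_0\mu\epsilon NR}+\frac\epsilon4\Big).$$
Combine the two displays and use $4\bar m/m=4m^\star/m+2\epsilon$. This bounds the expected value of $\mathcal E_i(\hat\theta)$ averaged over all steps. Each output is a uniformly random one of the client's $R$ solutions, so the theorem follows. ∎

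### A.4 Proof of Theorem 4

By [28, Lemma 10.12], there are at least $(d/4k)^{k/2}$ subsets of $\{1,\dots,d\}$ of size $k$ whose pairwise intersections have size less than $k/2$. Their indicator vectors, divided by $\sqrt k$, form a set $\mathcal P$ of unit vectors at mutual distances greater than 1.

Let $b=\lfloor\frac k{5n}\log\frac d{4k}\rfloor\ge1$. Split the clients into at most $K_0/k$ groups of size at most $b$. Give each group one model, drawn uniformly from $\mathcal P$ and independently across groups. The union of the supports has size at most $K_0$.

The data of the other groups are independent of a group's model and data. Each of the group's own samples has $y\sim N(0,2)$ and unit noise variance, so it carries at most $\frac12\log2$ nats about the model. By Fano's inequality, any decoder of this model errs with probability at least
$$1-\frac{(bn/2+1)\log2}{(k/2)\log(d/4k)}\ge1-\frac{3\log2}5\ge\frac12 .$$
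An estimate within distance $1/2$ identifies the model. So each client has error at least $1/2$, and hence $\mathcal E_i\ge1/5$, with probability at least $1/2$. The bound therefore holds on average over the random models, and hence for some fixed choice of them. ∎

### A.5 Proof of Lemma 1

Write $e=\theta_i^\star-\hat\theta$ and $\Delta=\Delta_i(\hat\theta)$. The residual equals $\Delta g_1$ with $g_1$ standard Gaussian. For each $j$, we can write $x_j=bg_1+\sqrt{1-b^2}\,g_2$, where $b=e_j/\Delta$ and $g_2$ is an independent standard Gaussian. Therefore $v_j$ has the law of
$$b|g_1|+\sqrt{1-b^2}\,g_2 .$$
This is a 1-Lipschitz function of $(g_1,g_2)$ with mean $\mu b$. The claims about $v_j$ follow, and $\mathbb Ev=\mu e/\Delta$. Also $\langle s,v\rangle^2=\langle s,x\rangle^2$ almost surely, which gives the second moment.

Finally, $u'-u\in\partial(\ell_i+f)(\hat\theta)$, so
$$\langle u-u',e\rangle\ge(\ell_i+f)(\hat\theta)-(\ell_i+f)(\theta_i^\star).$$
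Multiplying by $\mu/\Delta$ gives the first claim. ∎

### A.6 Proof of Lemma 2

We use Gordon's comparison theorem [29] in integrated form. If $A$ is an $m\times p$ standard Gaussian matrix and $\varphi$ is continuous on the unit sphere, then
$$\mathbb E\min_{\|z\|_2=1}\{\|Az\|_2+\varphi(z)\}\ge\mathbb E\|g_m\|_2+\mathbb E\min_{\|z\|_2=1}\{\langle g_p,z\rangle+\varphi(z)\},$$
where $g_m$ and $g_p$ are standard Gaussian vectors of dimensions $m$ and $p$.

Let $S=\partial f(\theta_i^\star)$ and $\psi(h)=\max_{u\in S}\langle u,h\rangle$. Define
$$\Gamma_i=\min_{\|h\|_2^2+s^2=1}\big\{\|s\xi_i-X_ih\|_2+\psi(h)+\sqrt{\bar m}\,\|h\|_2\big\}.$$
This is a minimum of 1-Lipschitz functions of $(X_i,\xi_i)$, so it is 1-Lipschitz.

Put $W=(\operatorname{dist}(-g,S)-\sqrt{\bar m})_+$. The distance has mean at most $\sqrt{\bar m}$ and variance at most 1, so $\mathbb EW^2\le1$. For a scalar Gaussian $g_0$ and every unit vector $(h,s)$,
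$$sg_0+\langle g,h\rangle+\psi(h)+\sqrt{\bar m}\,\|h\|_2\ge-|sg_0|-W\|h\|_2\ge-\sqrt{g_0^2+W^2}.$$
Since $\mathbb E\|g_m\|_2\ge m/\sqrt{m+1}\ge\sqrt m-1/2$, we obtain $\mathbb E\Gamma_i\ge\sqrt m-1/2-\sqrt2\ge\sqrt m-2$.

Given $\theta$, take $h=(\theta-\theta_i^\star)/\Delta_i(\theta)$ and $s=\sigma_i/\Delta_i(\theta)$. Then $\|h\|_2^2=\mathcal E_i(\theta)=1-s^2$. By convexity of $f$,
$$\operatorname{gap}_i(\theta;f)\ge\|s\xi_i-X_ih\|_2-s\|\xi_i\|_2+\psi(h)\ge\Gamma_i-s\|\xi_i\|_2-\sqrt{\bar m}\,\|h\|_2 .\qquad∎$$

### A.7 Proof of Lemma 3

Gaussian integration by parts gives, for $t\ge0$,
$$\chi(t)=Q(t)-t\,\mathbb E(g-t)_+\le Q(t)\le\tfrac12e^{-t^2/2}. \tag{7}$$

*Rescaling.* Put $P(\tau)=\sum_jQ(\tau w_j^\star)$. Since $\chi\le1/2$, formula (4) implies $\sum_j\chi(w_j^\star)\le m^\star$. Hence
$$\lim_{\tau\to\infty}P(\tau)=\tfrac12\#\{j:w_j^\star=0\}\le m .$$
So there is a least $\tau_0\ge1$ with $P(\tau_0)\le2m$.

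Fix a client, let $k$ be the number of its nonzero coordinates, and put $H(\tau)=\eta^2(\partial f_{\tau w^\star}(\theta_i^\star))$. Differentiate (4), using $\chi'(t)=-2\mathbb E(g-t)_+$ and (7):
$$\frac\tau2H'(\tau)=H(\tau)-k-\sum_{j:\,(\theta_i^\star)_j=0}Q(\tau w_j^\star)\le H(\tau)-P(\tau).$$
On $[1,\tau_0)$ we have $P>2m$, so $H'<0$ wherever $H\le2m$. Since $H(1)\le m^\star\le m$, it follows that $H(\tau_0)\le m^\star$.

*Rounding.* Let $\bar w_j=\min\{\Lambda,\ \delta\lceil\tau_0w_j^\star/\delta\rceil\}$. At most $K$ entries are below $\Lambda$. Rounding up multiplies each term $1+w_j^2$ in (4) by at most $1+2\delta$, and does not increase $\chi$ or $Q$. By (7), capping at $\Lambda$ adds at most $2dQ(\Lambda)\le\delta m$ to the sum of the $\chi$ terms, and at most the same amount to the sum of the $Q$ terms.

Thus (4) is at most $m^\star+3\delta m=\bar m$, and $\sum_jQ(\bar w_j)\le3m$. ∎

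### A.8 Proof of Lemma 4

Let $\mathcal B=\{u\in\mathbb R^d:u_j\le\bar w_j\text{ for all signed }j\}$. Define the convex Lipschitz functions
$$G_1(u)=\sum_j(u_j-\bar w_j)_+,\qquad G_2(u)=\sqrt m\,\operatorname{dist}(u,\mathcal B).$$
The sum in the definition of $U_i$ equals $G_1+G_2^2/m$, evaluated at $X_i^T\lambda$. We claim that both functions satisfy
$$\mathbb EG(g)\le3m,\qquad\mathbb E\exp\big(\|\nabla G(g)\|_2^2/2\big)\le e^{3m}. \tag{8}$$

The means are bounded by Lemma 3, using $\mathbb E(g-t)_+\le Q(t)$ and $\chi(t)\le Q(t)$ for $t\ge0$. For the gradients, $\|\nabla G_2\|_2^2\le m$. The variable $\|\nabla G_1(g)\|_2^2$ is a sum of $d$ independent indicators with total mean at most $3m$, and $\sqrt e-1<1$. This proves (8).

Now let $G$ be either function, and write $X=X_i$. We use the rotation argument of Maurey and Pisier [30]. Join unit vectors $\lambda,\lambda'$ at angle $\vartheta>0$ by a unit-speed great circle $\lambda(s)$. For each $s$, the vectors $X^T\lambda(s)$ and $X^T\dot\lambda(s)$ are independent standard Gaussians. Almost surely,
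$$G(X^T\lambda')-G(X^T\lambda)=\int_0^\vartheta\big\langle\nabla G(X^T\lambda(s)),\,X^T\dot\lambda(s)\big\rangle\,ds .$$
Jensen's inequality and (8) give
$$\mathbb E\exp\Big(\frac{G(X^T\lambda')-G(X^T\lambda)}\vartheta\Big)\le e^{3m}. \tag{9}$$
Rotating between two independent Gaussian vectors in the same way gives
$$\mathbb E\exp\Big(\frac2\pi\big(G(g)-\mathbb EG(g)\big)\Big)\le e^{3m}. \tag{10}$$

For $l\ge0$, let $\mathcal N_l$ be a $2^{-l}$-net of the unit sphere of $\mathbb R^m$, of size at most $(3\cdot2^l)^m$. By (10) and a union bound, $G(X^T\lambda)\le C(m+t)$ on $\mathcal N_0$, except with probability $e^{-t-1}$. If $m=1$, this net is the whole sphere.

Otherwise, for $l\ge1$ consider the pairs in $\mathcal N_{l-1}\times\mathcal N_l$ at distance at most $3\cdot2^{-l}$. There are at most $e^{2m(l+1)}$ of them, and their angles are at most $5\cdot2^{-l}$. By (9), except with probability $e^{-t-l-1}$, all their increments are at most
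$$5\cdot2^{-l}\big(3m+2m(l+1)+t+l+1\big).$$
Summing along successive approximations of any unit vector shows that $G(X^T\lambda)\le C(m+t)$ on the whole sphere, with probability at least $1-e^{-t}$. By convexity, the bound extends to the unit ball.

Applying this to $G_1$ and $G_2$ proves the tail bound. Integrating it gives $\mathbb EU_i\le9C_1m$. ∎

### A.9 Proof of Lemma 5

Let $\mathbf 1_c$ be the point mass at $c$, and define
$$\Psi=\sum_j\big[\Phi(z_j)-z_j(\bar w_j)+\Omega(\mathbf 1_{\bar w_j})\big].$$
Each summand is nonnegative by (5).

*Step 1: the initial value.* We have $\Phi(0)\le0$ and $\Omega(\mathbf 1_c)=\log(1/\rho^0(c))+\Lambda-c$. For $c=\Lambda$, this is at most $m/(2d)$. For $c<\Lambda$, we have $\rho^0(c)=\delta m/(4d\Lambda)$. Since $\Lambda\ge2$,
$$\Omega(\mathbf 1_c)\le\Lambda^2/2+\log(4\Lambda)+\Lambda\le2\Lambda^2 .$$
By Lemma 3, the initial value of $\Psi$ is at most $m+2K\Lambda^2=D$.

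*Step 2: the scores of the good weights increase.* Define $\bar u\in\mathbb R^d$ by
$$\bar u_j=\min(\bar w_j,t_j)-\min(\bar w_{-j},t_{-j}).$$
Then $\bar u_j\le\bar w_j$ for every signed $j$. If $\hat\theta_j>0$, then $u_j=w_j>0$, so $t_j=\Lambda$ and $t_{-j}=0$, which gives $\bar u_j=\bar w_j$. Hence $\bar u\in\partial f_{\bar w}(\hat\theta)$.

Pairing the indices $j$ and $-j$ shows that
$$\sum_j\kappa_j(\bar w_j)\,v_j=\langle u-\bar u,v\rangle .$$
Also $u=X_i^T\lambda$ for some $\|\lambda\|_2\le1$, because $-u\in\partial\ell_i(\hat\theta)$. By (6) and Lemma 1, the expected increase of $\sum_jz_j(\bar w_j)$ is at least
$$\alpha\mu\operatorname{gap}_i(\hat\theta;f_{\bar w})-2\alpha^2U_i .$$

*Step 3: no $\Phi(z_j)$ increases in expectation.* Fix $j$ and drop it from the notation, so that $u$, $t$ and $v$ are scalars. If $u\le0$, the score does not change. Let $u>0$, and note that $t\ge u$. Put $p(c)=(u-c)_+\in[0,\Lambda]$. Then
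$$\kappa(c)=p(c)-\int_u^t\mathbf 1\{c>s\}\,ds .$$
The choice of $t$ says that $\mathbb E_\rho\kappa=0$, that is,
$$\int_u^tT_\rho(s)\,ds=\mathbb E_\rho\,p . \tag{11}$$

Since $\rho$ is an interior maximizer in (5), every distribution $\rho'$ satisfies $\mathbb E_{\rho'}z-\Omega(\rho')=\Phi(z)-\mathcal D(\rho',\rho)$. Here $\mathcal D$ is the Bregman divergence of $\Omega$:
$$\mathcal D(\rho',\rho)=\mathrm{KL}(\rho'\|\rho)+\int_0^\Lambda\Big(T_{\rho'}\log\frac{T_{\rho'}}{T_\rho}-T_{\rho'}+T_\rho\Big)ds .$$
Let $z'$ be the updated score and $a=\alpha v$. Then
$$\Phi(z')-\Phi(z)=\max_{\rho'}\Big\{\mathbb E_{\rho'}\big[ap-2\alpha^2(p+p^2)\big]-a\int_u^tT_{\rho'}\,ds-\mathcal D(\rho',\rho)\Big\}.$$

We pair the first term with the KL part of $\mathcal D$, and the second with the integral part, whose integrand is nonnegative. For any function $F$ on $\mathcal C$ and any numbers $T'\ge0$, $T>0$,
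$$\mathbb E_{\rho'}F-\mathrm{KL}(\rho'\|\rho)\le\log\mathbb E_\rho e^F\le\mathbb E_\rho e^F-1,$$
$$-aT'-\Big(T'\log\frac{T'}T-T'+T\Big)\le T(e^{-a}-1).$$
Together with (11), these give
$$\Phi(z')-\Phi(z)\le\mathbb E_\rho\Big[e^{ap-2\alpha^2(p+p^2)}-1+p\,(e^{-a}-1)\Big]. \tag{12}$$

It remains to average over the held-out sample. Since $m\ge\log d$ and $\epsilon\le1/2$,
$$\alpha\Lambda\le c_0\epsilon\big(\sqrt2+\sqrt{2\log(6/\epsilon)}+1\big)\le3c_0 .$$
In particular, $\alpha\Lambda\le1/2$ and $\alpha\le1/10$. Let $\bar a=\mathbb Ea$ and $q=e^{-\bar a+\alpha^2/2}-1$. Lemma 1 gives
$$|\bar a|\le0.8\alpha,\qquad\mathbb Ee^{-a}-1\le q,\qquad\mathbb Ee^{ap}\le e^{\bar ap+\alpha^2p^2/2}.$$
The number $b=-\bar a+\alpha^2/2$ satisfies $|b|\le0.85\alpha$ and $b\le q\le b+b^2$. Hence $|q|\le\alpha$ and $\bar a+q\le2\alpha^2$. For each fixed $p\in[0,\Lambda]$, it follows that
$$\mathbb E\,e^{ap-2\alpha^2(p+p^2)}\le e^{-qp-q^2p^2}\le1-qp,$$
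where the last inequality holds because $|qp|\le1/2$.

The bracket in (12) therefore has expectation at most $-qp+qp=0$ for every $c$. Summing over $j$ and combining with Step 2 proves the lemma. ∎
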